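\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}

\newcommand{\oI}{\overline{I}}
\newcommand{\oT}{\overline{T}}
\newcommand{\oU}{\overline{U}}
\newcommand{\ot}{\overline{t}}

\title{A Short Proof of the Characterization of Infinite\\
SLDNF-Derivations for Moded Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shen, De Schreye and Voets showed that a general logic program has an infinite
generalized SLDNF-derivation for a moded query exactly when one symbolic tree
contains an infinite derivation with infinitely many successive loop goals and
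no infinite chain of substitutions for an input variable. We give a short,
self-contained proof of this theorem in its original setting: left-most
selection, and a non-floundering query over the symbols of the program. One
lemma shows that a ground input can follow a symbolic derivation for exactly as
long as it matches the accumulated bindings of the input variables. The theorem
then comes down to counting input variables. We quote only K\"onig's lemma and
the basic properties of most general unifiers. The form of Higman's lemma that
yields loop goals is proved in a few lines.
\end{abstract}

\section{Introduction}

Termination analysis of logic programs usually concerns a whole class of
queries (see De Schreye and Decorte (1994) for a survey). A common way to
describe such a class is a \emph{moded query} like $p(\mathcal I,T)$, in which
the input mode $\mathcal I$ ranges over all ground terms. Every choice of input
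has its own SLDNF-tree, so a moded query gives rise to a forest that is in
general infinite.

Shen, De Schreye and Voets (2009) replace this forest by one symbolic tree, in
which the inputs are treated as special variables. Their principal result
(Theorem 4.3 there) concerns non-floundering queries under left-most selection.
It says that the forest has an infinite derivation if and only if the symbolic
tree has an infinite derivation with (i) an infinite sequence of loop goals and
(ii) no infinite chain of substitutions for an input variable. Their method of
termination prediction rests on this result.

The original proof passes between the forest and the tree by a different
argument in each direction. One is a lifting theorem. The other sorts the
substitution chains into four types and then instantiates an infinite
derivation in stages, working backwards along the chains. Condition (i) is
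imported from Shen et al.\ (2003), where it is obtained from a marking
procedure, Higman's lemma, and a further lemma that strengthens Higman's.

The purpose of this paper is to give a simpler proof. We attach to each node of
the symbolic tree its \emph{pattern}, the tuple of input variables with all
bindings so far applied. A ground input reaches the node precisely when it is
an instance of the pattern, and this one lemma serves both directions. If there
is an infinite chain, the patterns grow without bound and no input matches them
all. If there is none, there are only finitely many input variables, so the
patterns stop changing and any ground instance of the last one will do. No
classification of chains is needed, and no infinite derivation is ever
instantiated. Condition (i) follows from two short arguments, both given in
full.

Section~\ref{pre} fixes the setting. Section~\ref{concrete} shows that
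condition (i) always holds, and Section~\ref{moded} proves the
characterization. Section~\ref{related} discusses earlier work, including the
sources of the ideas we use, and Section~\ref{concl} concludes.

\section{Preliminaries}
\label{pre}

Our terminology follows Lloyd (1987). A (general) logic program $P$ is a finite
set of clauses whose bodies may contain negative literals. Its Herbrand
universe $HU(P)$ is non-empty, a constant being added if necessary. A query is
an atom built from variables and the symbols of $P$. We write a goal as a
sequence of literals, without the arrow, and its left-most subgoal is always
the selected one.

A query is evaluated in a \emph{generalized SLDNF-tree} (Shen et al.\ 2003,
2009). The edges leaving a node with goal $L,R$, where $L$ is a literal, are as
follows.
\begin{enumerate}
\item Suppose $L$ is an atom. For each clause $C$ of $P$, take a variant
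$H\leftarrow B$ whose variables are new to the path. If $L$ and $H$ have a most
general unifier (mgu) $\theta$, an edge labelled $C$ leads to $(B,R)\theta$.
The literals of $B$ get $L$ and the ancestors of $L$ as their \emph{ancestors}.
\item Suppose $L=\neg A$ is ground. A \emph{negation arc} leads to the root of
a subsidiary tree for $A$, and $A$ inherits the ancestors of $\neg A$. If that
tree fails finitely, there is also a \emph{deletion edge} to $R$. These edges
are labelled by their kind and carry the empty substitution.
\end{enumerate}
The subgoals in $R$ keep their ancestors. We leave out leaves that only mark
failure. The top tree has all of its branches, as in Shen et al.\ (2009). A
subsidiary tree is built depth-first by the same rules and may stop early, in
particular at its first success leaf. The details of this do not matter here.
We use only that, up to renaming, everything below a negation arc is determined
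by $P$ and $A$, and so is the presence of the deletion edge.

A \emph{derivation} is a path from the root, which may cross negation arcs. We
write it as $N_0:G_0\Rightarrow N_1:G_1\Rightarrow\cdots$, where $G_k$ is the
goal at node $N_k$, and we write $\theta_k$ for the substitution on the edge
from $N_k$ to $N_{k+1}$. The edges leaving a node have distinct labels. Hence a
derivation is determined by its labels, and an infinite sequence of labels
occurs in a tree if and only if all of its finite prefixes do.

The unifiers of two atoms with mgu $\theta$ are exactly the substitutions
$\theta\delta$. As usual, mgus are idempotent and contain only variables of the
two atoms. So a variable, once bound, never reappears in the derivation; in
particular, \emph{each variable is bound at most once}. Finally, \emph{K\"onig's
lemma} states that an infinite rooted tree in which each vertex has finitely
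many children has an infinite path starting at the root.

\section{Loop Goals in Infinite SLDNF-Derivations}
\label{concrete}

We begin with condition (i), which has nothing to do with modes.

\begin{definition}[Shen et al.\ 2003]
The \emph{symbol string} of an atom lists its predicate symbol, function
symbols, constants and variables from left to right, with one letter
$\mathcal X$ standing for all variables. A string is a \emph{projection} of
another if it results from it by deleting zero or more letters. In a
derivation, $G_j$ is a \emph{loop goal} of $G_i$ if the subgoals selected in
them are atoms $A_j$ and $A_i$ with the same predicate symbol, $A_i$ is an
ancestor of $A_j$, and the symbol string of $A_i$ is a projection of that of
$A_j$.
\end{definition}

Call a sequence of strings \emph{ascending} if each member is a projection of
the next. The following is a form of the lemma of Higman (1952), proved by a
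known induction (see Section~\ref{related}).

\begin{lemma}
\label{higman}
Every infinite sequence of strings over a finite alphabet has an infinite
ascending subsequence.
\end{lemma}

\begin{proof}
We use induction on the size of the alphabet, the empty alphabet being trivial.
If every member is a projection of some later member, we pick the subsequence
one member at a time. Otherwise some member $a_1\ldots a_r$ is a projection of
no later member. In each later member, find the first $a_1$, then the first
$a_2$ after it, and so on. The search fails at some $a_l$ with $l\le r$, so the
string has the form
\[
v_1\,a_1\,v_2\cdots a_{l-1}\,v_l,\qquad\text{with no $a_i$ in $v_i$ for }
i=1,\ldots,l .
\]
Pass to an infinite subsequence on which $l$ is constant. For $i=1,\ldots,l$ in
turn, use the induction hypothesis to pass to an infinite subsequence in which
the factors $v_i$ ascend. Since projection is transitive, all $l$ factors
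ascend in the last subsequence, and therefore so do the strings.
\end{proof}

\begin{theorem}
\label{loops}
Every infinite derivation $D$ in a generalized SLDNF-tree contains goals
$G_{g_1},G_{g_2},\ldots$ such that $G_{g_{j+1}}$ is a loop goal of $G_{g_j}$
for all $j\ge1$.
\end{theorem}

\begin{proof}
Say that $N_i$ \emph{calls} $N_j$ if the subgoal selected at $N_j$ was
introduced by the edge of $D$ leaving $N_i$, as a body literal or as the atom
at the end of a negation arc. An edge introduces finitely many subgoals, and
each is selected at most once. So the calls arrange the nodes of $D$ in a
finitely branching tree with root $N_0$, which has an infinite path by
K\"onig's lemma. A node that selects a negative subgoal can call only a node
that selects an atom. Hence infinitely many atoms are selected along the path,
each an ancestor of the later ones. Keep infinitely many with the same
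predicate symbol, and apply Lemma~\ref{higman} to their symbol strings.
\end{proof}

\section{A Proof of the Characterization for Moded Queries}
\label{moded}

Fix a moded query $Q_0=p(\mathcal I_1,\ldots,\mathcal I_m,\oT)$, where the
$\mathcal I_i$ are input modes and $\oT$ is a tuple of terms. An \emph{input}
is a tuple $\ot\in HU(P)^m$.

\begin{definition}[Shen et al.\ 2009]
The \emph{moded-query forest} $MF_{Q_0}$ consists of the generalized
SLDNF-trees $GT_{\ot}$ for the queries $p(\ot,\oT)$, one for each input $\ot$.
The \emph{moded generalized SLDNF-tree} $MT_{Q_0}$ is the generalized
SLDNF-tree for $p(\oI,\oT)$, where $\oI=I_1,\ldots,I_m$ are distinct variables
not occurring in $\oT$. These are \emph{input variables}. When an input
variable is bound to a term $f(\ldots)$, all variables of that term become
input variables. The mgus are chosen so that an input variable is never bound
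to a non-input variable.
\end{definition}

As in the original theorem, we assume that $Q_0$ is \emph{non-floundering}:
every negative subgoal selected in $MT_{Q_0}$ is ground. An \emph{infinite
chain of substitutions} for an input variable $I$ is a sequence of bindings
\begin{equation}
\label{chain}
I/f_1(\ldots Y_1\ldots),\quad Y_1/f_2(\ldots Y_2\ldots),\quad
Y_2/f_3(\ldots Y_3\ldots),\quad\ldots
\end{equation}
made in this order in a derivation, where $Y_i$ may occur at any depth in
$f_i(\ldots)$.

\begin{definition}
In a derivation of $MT_{Q_0}$, the \emph{pattern} of the node $N_k$ is the
tuple $\oU_k=\oI\theta_0\cdots\theta_{k-1}$. In $GT_{\ot}$, every node has the
pattern $\ot$.
\end{definition}

Each pattern is an instance of the earlier ones. By the definition of input
variables, the variables of $\oU_k$ are the input variables that have appeared
up to $N_k$ and have not yet been bound.

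The following lemma is our only link between the forest and the tree.

\begin{lemma}
\label{follow}
Let $\ot$ be an input and $w$ a finite sequence of labels. Then $w$ leads to a
node of $GT_{\ot}$ if and only if it leads to a node of $MT_{Q_0}$ whose
pattern has $\ot$ as an instance.
\end{lemma}

\begin{proof}
For a node $N$ of either tree, with goal $G$ and pattern $\oU$, put
\[
[N]=\{\,G\gamma \mid \gamma\text{ is a substitution with }\oU\gamma=\ot\,\}.
\]
This set is non-empty exactly when $\ot$ is an instance of $\oU$. In $GT_{\ot}$
it is the set of all instances of $G$. Assign the empty set to a node that does
not exist. It then suffices to show that $[N]=[N']$ whenever the same labels
lead to $N$ in $MT_{Q_0}$ and to $N'$ in $GT_{\ot}$. We go down the top trees
by induction.

At the roots, both sets consist of the instances of $p(\ot,\oT)$. Suppose
$[N]=[N']$. If this set is empty, so are the sets of all nodes below $N$ and
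$N'$. Otherwise both nodes exist, and the goal of $N'$ lies in $[N]$, so it is
an instance of the goal of $N$. Thus, unless both goals are empty, one of two
cases holds.

\emph{Both nodes select an atom.} Consider either node, with goal $A,R$ and
pattern $\oU$, and let $H\leftarrow B$ be the new variant of a clause $C$. The
unifiers of $A$ and $H$ are the substitutions $\theta\delta$, where $\theta$ is
their mgu. So the set of the child labelled $C$, whether or not that child
exists, is
\[
\{\,(B,R)\gamma \mid A\gamma=H\gamma,\ \oU\gamma=\ot\,\}.
\]
Since $H\leftarrow B$ shares no variable with $A$, $R$ or $\oU$, this equals
\[
\{\,(B',R') \mid (A',R')\in[N]\text{ and $A'\leftarrow B'$ is an instance of
$C$}\,\},
\]
which is the same for both nodes.

\emph{Both nodes select a negative subgoal.} It is ground at $N$, so it is the
same literal $\neg A$ at $N'$. The deletion edge exists at both nodes or at
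neither, and it removes the leading $\neg A$ from each member of the set. The
two negation arcs lead to the same tree, up to renaming. No variable of the
pattern occurs in that tree, so on both sides the set of any node in it
consists of all instances of its goal.
\end{proof}

We can now prove the theorem of Shen, De Schreye and Voets (2009).

\begin{theorem}
\label{main}
Let $P$ be a general logic program and $Q_0$ a non-floundering moded query over
the symbols of $P$. Then $MF_{Q_0}$ has an infinite derivation if and only if
$MT_{Q_0}$ has an infinite derivation $D$ of the form
\[
N_0:G_0\Rightarrow\cdots\Rightarrow N_{g_1}:G_{g_1}\Rightarrow\cdots
\Rightarrow N_{g_2}:G_{g_2}\Rightarrow\cdots
\]
such that (i) $G_{g_{j+1}}$ is a loop goal of $G_{g_j}$ for all $j\ge1$, and
(ii) $D$ contains no infinite chain (\ref{chain}) for any input variable.
\end{theorem}

\begin{proof}
($\Longrightarrow$) Let $GT_{\ot}$ have an infinite derivation. By
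Lemma~\ref{follow}, its labels define an infinite derivation $D$ in $MT_{Q_0}$
such that $\ot$ is an instance of every pattern of $D$. Theorem~\ref{loops}
gives (i). A chain (\ref{chain}) would put each $Y_i$ at depth at least $i$ in
some pattern. But no pattern is deeper than its instance $\ot$, so (ii) holds.

($\Longleftarrow$) Let $D$ satisfy (ii). Each input variable $Y$ of $D$ other
than $I_1,\ldots,I_m$ first became one through a binding $X/f(\ldots Y\ldots)$
of an earlier input variable $X$. Choose one such $X$ as the parent of $Y$. A
variable is bound at most once, so it has finitely many children. The input
variables thus form $m$ finitely branching trees, and an infinite path in one
of them would be a chain (\ref{chain}). By K\"onig's lemma, $D$ has only
finitely many input variables. Each is bound at most once, so
$\oU_k=\oU_{k+1}=\cdots$ for some $k$. Let $\ot$ be any input that is an
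instance of $\oU_k$; there is one because $HU(P)$ is non-empty. Then $\ot$ is
an instance of every pattern of $D$. By Lemma~\ref{follow}, the labels of $D$
define an infinite derivation in $GT_{\ot}$.
\end{proof}

The proof also tells us which inputs are non-terminating. If the patterns of an
infinite derivation are eventually constant, call their final value its
\emph{final pattern}.

\begin{corollary}
\label{inputs}
Under the assumptions of Theorem~\ref{main}, $GT_{\ot}$ has an infinite
derivation if and only if $\ot$ is an instance of the final pattern of some
infinite derivation in $MT_{Q_0}$.
\end{corollary}

\begin{proof}
If $GT_{\ot}$ has an infinite derivation, the first half of the proof above
gives a derivation $D$ that satisfies (ii) and has $\ot$ as an instance of all
its patterns. The second half shows that $D$ has a final pattern. The converse
is Lemma~\ref{follow}.
\end{proof}

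\begin{example}
\label{ex}
Take the moded query $p(\mathcal I_1,\mathcal I_2)$ and the program
\[
C_1:\ p(f(X),Y)\leftarrow p(X,Y).\qquad
C_2:\ p(X,X)\leftarrow\neg q(a).\qquad
C_3:\ q(a)\leftarrow q(a).
\]
The derivation that applies $C_1$ forever has the patterns $(f^k(X_k),I_2)$. It
violates (ii), and no input follows it forever. Every other infinite derivation
applies $C_1$ some number $k\ge0$ of times, applies $C_2$, crosses the negation
arc, and then repeats $C_3$. The step with $C_2$ identifies two input
variables, and the final pattern is $(f^k(Z),Z)$ up to renaming. So the
non-terminating inputs are exactly the pairs $(f^k(t),t)$ with $k\ge 0$ and
$t\in HU(P)$.
\end{example}

Two conventions of Section~\ref{pre} are tacit in the original statement, and
the theorem is false without either. First, the top tree must keep the branches
to the right of an infinite one. In Example~\ref{ex}, a depth-first
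construction would produce only the derivation that violates (ii). Second,
$HU(P)$ must be formed from a set of symbols that includes those of the query.
For the program with clauses $r(a)$ and $p(X,X)\leftarrow p(X,X)$, the query
$p(\mathcal I,b)$ satisfies the right-hand side of the theorem, but its only
non-terminating input is $b$.

\section{Related Work}
\label{related}

Theorem~\ref{main} and the notions in its statement are due to Shen, De Schreye
and Voets (2009), with a preliminary version in Shen and De Schreye (2005). We
know of no other proof. The bound on a chain by the size of the input, in the
first half of our proof, is essentially theirs. The differences are these.
Lemma~\ref{follow} replaces both their lifting theorem (Theorem 4.1) and the
staged instantiation in their Lemma 4.2. Counting input variables replaces the
four types of chains in that lemma. It also covers a binding of one input
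variable to another, as in Example~\ref{ex}, without a separate case.

Theorem~\ref{loops} is due to Shen et al.\ (2003), who also prove it by
applying Higman's lemma to a sequence of ancestors. We get that sequence from
K\"onig's lemma instead of their marking procedure. We also prove the
ascending-subsequence form of Higman's lemma directly, whereas they quote the
form for pairs and then strengthen it. The induction on the alphabet in
Lemma~\ref{higman} is not ours. Arguments of this kind appear in de Jongh and
Parikh (1977) and in Murthy and Russell (1990).

The content of Lemma~\ref{follow} is familiar for definite programs. Voets and
De Schreye (2011, Section 2.3) state informally that the queries reaching a
node of a moded SLD-tree are obtained by applying the substitutions on input
variables. Their non-termination criterion, introduced in Voets and De Schreye
(2009), looks for a repeatable path on which no input variable is bound.
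Related lemmas on the derivations of a goal and of its instances are given by
Lloyd and Shepherdson (1991), whose resultants play the part of our pairs of
pattern and goal, and by Naish (2012, Lemma 1). Our proof of the lemma uses the
view of resolution as rewriting with instances of clauses, for which see
St\"ark (1990) and Gallagher et al.\ (2026, Section 2.2). Fair infinite
derivations that eventually stop instantiating their initial goal are called
non-perpetual in the study of finite failure (Gori and Levi 1997; see also
Payet and Mesnard 2002). Having a final pattern is the analogous property for
the input arguments.

\section{Conclusion}
\label{concl}

We have given a self-contained proof of the characterization of infinite
generalized SLDNF-derivations for non-floundering moded queries under left-most
selection. Condition (i) holds in every infinite derivation. Condition (ii)
says that the patterns are eventually constant, and the ground instances of the
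final patterns are exactly the non-terminating inputs. Like the original
theorem, the proof does not cover selected negative subgoals that contain input
variables, because the subsidiary tree may then depend on the input.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{1pt}\setlength{\parsep}{0pt}}
\small
\item de Jongh, D. H. J. and Parikh, R. 1977. Well-partial orderings and
hierarchies. \emph{Indagationes Mathematicae} 39, 195--207.
\item De Schreye, D. and Decorte, S. 1994. Termination of logic programs: the
never-ending story. \emph{Journal of Logic Programming} 19/20, 199--260.
\item Gallagher, J. P., Hermenegildo, M., Morales, J., Lopez-Garcia, P. and
Rustenholz, L. 2026. Big-step and small-step Horn clause derivations applied to
operational semantics. arXiv:2606.20944.
\item Gori, R. and Levi, G. 1997. Finite failure is and-compositional.
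\emph{Journal of Logic and Computation} 7, 753--776.
\item Higman, G. 1952. Ordering by divisibility in abstract algebras.
\emph{Proceedings of the London Mathematical Society} (3) 2, 326--336.
\item Lloyd, J. W. 1987. \emph{Foundations of Logic Programming}, 2nd ed.
Springer.
\item Lloyd, J. W. and Shepherdson, J. C. 1991. Partial evaluation in logic
programming. \emph{Journal of Logic Programming} 11, 217--242.
\item Murthy, C. R. and Russell, J. R. 1990. A constructive proof of Higman's
lemma. In \emph{Proceedings of LICS 1990}. IEEE, 257--267.
\item Naish, L. 2012. Transforming floundering into success. arXiv:1207.6816.
\item Payet, E. and Mesnard, F. 2002. A generalization of the lifting lemma for
logic programming. arXiv:cs/0212026.
\item Shen, Y.-D. and De Schreye, D. 2005. Termination analysis of general
logic programs for moded queries: a dynamic approach. arXiv:cs/0512055.
\item Shen, Y.-D., De Schreye, D. and Voets, D. 2009. Termination prediction
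for general logic programs. \emph{Theory and Practice of Logic Programming} 9,
751--780. arXiv:0905.2004.
\item Shen, Y.-D., You, J.-H., Yuan, L.-Y., Shen, S. S. P. and Yang, Q. 2003. A
dynamic approach to characterizing termination of general logic programs.
\emph{ACM Transactions on Computational Logic} 4, 417--430. arXiv:cs/0204031.
\item St\"ark, R. F. 1990. A direct proof for the completeness of
SLD-resolution. In \emph{Proceedings of CSL '89}, LNCS 440. Springer, 382--383.
\item Voets, D. and De Schreye, D. 2009. A new approach to non-termination
analysis of logic programs. In \emph{Proceedings of ICLP 2009}, LNCS 5649.
Springer, 220--234.
\item Voets, D. and De Schreye, D. 2011. Non-termination analysis of logic
programs with integer arithmetics. \emph{Theory and Practice of Logic
Programming} 11, 521--536. arXiv:1109.3256.
\end{list}

\end{document}
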